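# Posterior consistency in multi-response regression with a hyperprior on the inverse-Wishart degrees of freedom: a sub-Gaussian dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale mixtures of inverse-Wishart priors give the minimax contraction rate $\sqrt{q/n}$ for a $q\times q$ covariance matrix when the degrees of freedom $\nu$ are fixed. Sarkar, Khare and Ghosh left open the case where $\nu$ has a hyperprior with unbounded support. We settle this problem. For a class that includes the Huang–Wand prior, the posterior is consistent in spectral norm in every regime $q\to\infty$, $q=o(n)$, if and only if the hyperprior is sub-Gaussian. With exponential or polynomial tails the threshold drops to $q=o(\sqrt n)$, and beyond it the posterior can concentrate on independence for two almost perfectly correlated responses. We give two-sided error bounds for every hyperprior and every well-conditioned true covariance matrix, and exact rates for the usual tails. The matrix-$F$ prior, in contrast, tolerates every fixed hyperprior. Finally, we construct a low-rank modification that is minimax in spectral norm for every hyperprior and retains the benefit of learning $\nu$.

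## 1. Introduction

The inverse-Wishart (IW) distribution is the conjugate prior for a Gaussian covariance matrix, and many default priors are obtained by mixing over its scale matrix. Diagonal scale mixtures (DSIW priors) were proposed by O'Malley and Zaslavsky [16], Gelman et al. [6] and Huang and Wand [10]. Mulder and Pericchi [15] mix over a full matrix and obtain the matrix-$F$ prior.

The remaining hyperparameter, the degrees of freedom $\nu$, determines how strongly the posterior shrinks toward the scale matrix, so it is natural to learn it from the data. Daniels and Kass [2] give $\nu$ a hyperprior. Bouriga and Féron [1] remove their upper bound on $\nu$, prove posterior propriety under polynomial tails, and observe overshrinkage in simulations with $q=5$. Hannart and Naveau [8] estimate $\nu$ by marginal likelihood.

Existing theory in growing dimension concerns deterministic $\nu$. Gao and Zhou [5] and Lee and Lee [14] obtain the spectral rate $\sqrt{q/n}$ for IW priors, and [14] proves that it is minimax. Sarkar, Khare and Ghosh [17] obtain this rate for DSIW and matrix-$F$ priors when $q=o(n)$, and prove inconsistency at the identity when $q/n\to\gamma>0$. Bernstein–von Mises theorems follow in [18]. The discussion in [17] remarks that hyperpriors supported on an interval of length $o(n)$ can be accommodated, and leaves unbounded support open.

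We show that both conclusions of [17] depend on one property of the hyperprior. For the Huang–Wand prior and its relatives, both remain true if $\nu$ is sub-Gaussian, and both are false otherwise (Theorem 5.2). Behind this dichotomy is a two-sided description of the posterior error for an arbitrary hyperprior (Theorem 4.1), which yields the exact rate for each standard tail (Corollary 4.2). We also classify the other priors of [17] (Theorems 5.2 and 6.1), and give a low-rank version of the DSIW prior that avoids the failure (Theorem 6.2).

The reason for the failure is that the likelihood of $\nu$ pools about $q^2/2$ off-diagonal entries. It measures departure from diagonality in Frobenius norm, and a few large correlations are lost in noise of total size $q/\sqrt n$. Under polynomial tails, the learned weight has the order of the Frobenius-optimal linear shrinkage weight of Ledoit and Wolf [13]. That pooled shrinkage can damage exceptional coordinates goes back to Efron and Morris [4]. Hoffmann, Rousseau and Schmidt-Hieber [9] study the related conflict between losses for nonparametric posteriors. Sparks, Khare and Ghosh [19] give necessary and sufficient consistency conditions for $g$-priors in regression.

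Sections 2 and 3 set up the model and the priors. Section 4 gives the rates, Section 5 the dichotomy, and Section 6 the priors that tolerate any hyperprior. All proofs are in Section 7, and Section 8 closes with a discussion.

*Notation.* We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $|A|$ for the determinant. Put $\operatorname{off}(A)=A-\operatorname{diag}(A)$, so that $\|\operatorname{off}(A)\|\le2\|A\|$. The set $\mathcal C(\kappa)$ consists of the symmetric matrices with eigenvalues in $[\kappa,1/\kappa]$. Positive constants $c,C$ do not depend on $n$, $q$ or $\nu$, and may change from line to line.

## 2. Preliminaries and model formulation

The working model is that of [17]. We have $Y=XB+E$, the $n$ rows of $E$ are independent $N_q(0,\Sigma)$, and $B\mid\Sigma\sim\mathcal{MN}(0,\lambda^{-1}I,\Sigma)$. After $B$ is integrated out, the likelihood of $\Sigma$ is proportional to
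$$|\Sigma|^{-n/2}\exp\{-n\operatorname{tr}(\Sigma^{-1}S)/2\},\qquad S=n^{-1}Y^T(I+\lambda^{-1}XX^T)^{-1}Y .$$
The true law is $\mathbb P_0$, with error covariance $\Sigma_0$. Both $q$ and $\Sigma_0$ depend on $n$. The *i.i.d. Gaussian setting* is the case with no covariates and independent $N_q(0,\Sigma_0)$ rows.

**Definition 2.1.** A sequence of events holds *a posteriori* if the $\mathbb P_0$-expectation of its posterior probability tends to one. The posterior is *consistent* if, for every $\omega>0$, $\|\Sigma-\Sigma_0\|\le\omega$ a posteriori. It *contracts at rate* $r_n$ if $\|\Sigma-\Sigma_0\|\le Cr_n$ a posteriori for some $C$.

Throughout,
$$\epsilon_n=\sqrt{q/n},\qquad d=q(q-1)/4,\qquad \theta=\|\operatorname{off}(\Sigma_0)\|,\qquad \rho=\|\operatorname{off}(\Sigma_0)\|_F .$$
Our extremal example has one correlated pair:
$$\Sigma^{(\theta)}=I+\theta(e_1e_2^T+e_2e_1^T).$$

## 3. Prior and posterior distributions

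Let $\nu$ have a probability distribution $H$ on $[1,\infty)$, which may depend on $n$ unless we call it fixed. All our priors have the form
$$\Sigma\mid\nu,\Psi\sim IW(m,\Psi),\qquad m=\nu+q-1 .$$
We call $T=\Psi/m$ the *target*.

### 3.1. The DSIW prior

Here $\Psi=c_\nu\operatorname{diag}(\delta_1,\dots,\delta_q)$, where the $\delta_i$ have densities $\pi_i$ and are independent of each other and of $\nu$. We write $T=\operatorname{diag}(t_1,\dots,t_q)$. In the terminology of [17], the examples are:

- **IG-DSIW** [10]: $\delta_i$ gamma and $c_\nu=2\nu$.
- **LN-DSIW** [16]: $\delta_i$ log-normal and $c_\nu=1$.
- **TN-DSIW** [16]: $\sqrt{\delta_i}$ truncated normal, which we take to be half-normal, and $c_\nu=1$.
- **U-DSIW** [6]: $\delta_i$ uniform on a bounded interval and $c_\nu=1$.

The parameters of these mixing laws are fixed. We also allow the improper density $\pi_i(\delta)=1/\delta$ used in [2] and in Model 2 of [1].

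### 3.2. Matrix-$F$ prior

Here $\Psi\sim W_q(\nu^*,\Psi_0)$ independently of $\nu$, with $q-1<\nu^*=O(q)$ and $\|\Psi_0\|=O(1)$.

### 3.3. Posterior distributions

Define the *shrinkage weight* $w$ and the *posterior centre* $M$ by
$$w=\frac m{m+n},\qquad M=wT+(1-w)S .$$

**Lemma 3.1.** Let $S$ be positive definite. Given $(\nu,T,Y)$, we have $\Sigma=M^{1/2}W^{-1}M^{1/2}$ with $(m+n)W\sim W_q(m+n,I)$. The likelihood of $(\nu,T)$ is proportional to $\exp\{G(m)-J(m,T)/2\}$, where
$$J(m,T)=(m+n)\log|M|-m\log|T|-n\log|S|\ \ge0,$$
$$G(m)=g(m+n)-g(m),\qquad g(m)=\log\Gamma_q\!\left(\frac m2\right)-\frac{mq}2\log\frac m2+\frac{mq}2 .$$

This is conjugacy. The conditional posterior is $IW(m+n,\Psi+nS)$, and the stated likelihood is a rearrangement of
$$\frac{\Gamma_q((m+n)/2)}{\Gamma_q(m/2)}\,|\Psi|^{m/2}\,|\Psi+nS|^{-(m+n)/2}.\tag{3.1}$$

## 4. Posterior contraction rates for $\Sigma$

**Assumption 1.** $q\to\infty$ and $q=o(n)$.

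**Assumption 2.** For some constants $k_\sigma$ and $K_0$, $\Sigma_0\in\mathcal C(k_\sigma)$ and $\mathbb P_0(\|S-\Sigma_0\|\le K_0\epsilon_n)\to1$.

This is all that we need from the data in this section. The bound on $S$ is standard for i.i.d. sub-Gaussian rows. For regression with sub-Gaussian errors, it is established in the proof of [17, Theorem 4.1] under the design and ridge conditions stated there.

**Assumption 3.** Let $f_{\nu,i}$ be the prior density of $\log t_i$ given $\nu$. There are constants $L$ and, for each $R>0$, $L_R$ such that for all $q$, $i$ and $\nu\ge1$,
$$f_{\nu,i}\le L\ \text{ on }\mathbb R,\qquad f_{\nu,i}\ge\exp\{-L_R(1+q/\nu)\}\ \text{ on }[-R,R].$$

Since $f_{\nu,i}(x)=y\pi_i(y)$ with $y=me^x/c_\nu$, this holds for IG-DSIW. It holds for gamma, log-normal and half-$t$ mixing whenever $c_\nu\asymp\nu$. It also holds for the priors of [1, 2], where $f_{\nu,i}\equiv1$.

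For $a>0$ and $b\ge0$, let $w_H(a,b)$ be a median of $w$ under the probability measure proportional to $w^ae^{-nbw}H(d\nu)$. This is a deterministic quantity defined by a one-dimensional integral.

**Theorem 4.1 (Posterior error for an arbitrary hyperprior).** Consider a DSIW prior under Assumptions 1–3, and fix $\eta\in(0,1)$. There are constants, not depending on $H$, such that a posteriori
$$c\,w_H\big((1-\eta)d,\,C'\rho^2\big)\ \le\ w\ \le\ C\,w_H\big((1+\eta)d,\,c'\rho^2\big)\tag{4.1}$$
and
$$\tfrac12\theta w-C\epsilon_n\ \le\ \|\Sigma-\Sigma_0\|\ \le\ C\theta w+C\epsilon_n .\tag{4.2}$$

For common hyperpriors the order of $w$ is explicit. Call $H$ *regular at level* $m_*\in[q,\infty]$ if
$$H(s\le m\le2s)\ge e^{-Cq^2}\ \text{ for } q\le s\le\min(m_*,n),\qquad \int m^{q^2}\,dH\le(Cm_*)^{q^2}.$$

**Corollary 4.2 (Exact rates).** Suppose in addition that $H$ is regular at level $m_*$, and put $u=\min(1,m_*/n)$.

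(i) A posteriori, $w\asymp\min\{u,\,q^2/(n\rho^2)\}$. The posterior is therefore consistent at $\Sigma_0$ if and only if $\theta\min\{u,\,q^2/(n\rho^2)\}\to0$.

(ii) The posterior always contracts at rate
$$r_n=\epsilon_n+\min\{u,\ q\sqrt{u/n}\}.$$
For some $\theta_n\le1/2$, in the i.i.d. Gaussian setting with $\Sigma_0=\Sigma^{(\theta_n)}$, we have $\|\Sigma-\Sigma_0\|\ge cr_n$ a posteriori.

A density proportional to $\nu^\beta e^{-b\nu^\alpha}$ is regular at level $q^{\max(1,2/\alpha)}$, because the $L^k(H)$ norm of $\nu$ is $O(k^{1/\alpha})$. A density proportional to $\nu^{-\beta}$ or $m^{-\beta}$, with $\beta>1$, is regular at level $\infty$ provided that $\log n=O(q^2)$. Under Assumption 1 this gives the following table.

| Tail of $H$ | Exact worst-case rate | Consistent at every $\Sigma_0$ iff | Minimax iff |
|---|---|---|---|
| $e^{-b\nu^\alpha}$, $\alpha\ge2$ | $\epsilon_n$ | always | always |
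| $e^{-b\nu^\alpha}$, $1\le\alpha<2$ | $\epsilon_n+\min\{1,\ q^{2/\alpha}/n\}$ | $q=o(n^{\alpha/2})$ | $q=O(n^{\alpha/(4-\alpha)})$ |
| $e^{-b\nu^\alpha}$, $0<\alpha<1$ | $\epsilon_n+\min\{1,\ q/\sqrt n,\ q^{1+1/\alpha}/n\}$ | $q=o(\sqrt n)$ | $q=O(n^{\alpha/(2+\alpha)})$ |
| polynomial | $\min\{1,\ q/\sqrt n\}$ | $q=o(\sqrt n)$ | never |

*Remark.* If $\Sigma_0$ is diagonal, or if $\rho^2\asymp q$ as for the Toeplitz matrix $(0.9^{|i-j|})$, then part (i) and (4.2) give the rate $\epsilon_n$ for every regular $H$. Simulations based on these familiar matrices would not reveal the failure.

## 5. Inconsistency of the posterior distribution when $\nu$ is not sub-Gaussian

The next theorem identifies where the posterior concentrates when it fails.

**Theorem 5.1 (Collapse onto the diagonal).** Consider the i.i.d. Gaussian setting with $\Sigma_0\in\mathcal C(k_\sigma)$ and a DSIW prior satisfying Assumption 3. Suppose that $\limsup q/n<1$, $\log n=o(q)$, $\rho=o(q/\sqrt n)$, and
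$$H(\nu\ge K_nn)\ge e^{-o(q^2)}\quad\text{for some }K_n\to\infty.\tag{5.1}$$
Then for every $\omega>0$, a posteriori,
$$\|\Sigma-\operatorname{diag}(\Sigma_0)\|\le\omega\qquad\text{and}\qquad\|\Sigma-\Sigma_0\|_F\le\omega q/\sqrt n .$$
The same holds along any subsequence on which the hypotheses hold.

For example, take the Huang–Wand prior with an exponential hyperprior, $q=\lfloor n^{0.6}\rfloor$ and $\Sigma_0=\Sigma^{(0.99)}$. The sample correlation of the first two responses tends to $0.99$, while its posterior concentrates at $0$.

**Theorem 5.2 (The sub-Gaussian dichotomy).** Fix $H$, a DSIW prior satisfying Assumption 3, and $\gamma\in(0,1)$. The following are equivalent.

(a) $H$ is sub-Gaussian, that is, $\int e^{b\nu^2}H(d\nu)<\infty$ for some $b>0$.

(b) The posterior contracts at rate $\epsilon_n$ whenever Assumptions 1 and 2 hold.

(c) The posterior is consistent whenever Assumptions 1 and 2 hold.

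(d) In the i.i.d. Gaussian setting with $\Sigma_0=I$ and $q=\lfloor\gamma n\rfloor$, there is $\omega>0$ such that $\liminf_nE_{\mathbb P_0}\Pi(\|\Sigma-I\|>\omega\mid Y)>0$.

Under (a) and Assumptions 1 and 2, moreover, $\|\Sigma-\Sigma_0\|_F\ge cq/\sqrt n$ a posteriori, whatever $\Sigma_0$ is. Statements (a)–(c) are also equivalent for the LN-DSIW prior.

For fixed $\nu$, statements (b) and (d) are the conclusions of Theorem 4.1 and Lemma 6.4 of [17]. The Frobenius lower bound shows the cost of a sub-Gaussian hyperprior: the posterior never improves on the rate $q/\sqrt n$, even when $\Sigma_0$ is exactly diagonal.

## 6. Posterior contraction under an arbitrary hyperprior

In the remaining priors of [17], the scale matrix has light tails and does not grow with $\nu$. A large $\nu$ then forces $\Sigma$ toward zero, and the data reject it.

**Theorem 6.1 (TN-DSIW, U-DSIW and matrix-$F$ priors).** Let $H$ be any fixed hyperprior. Consider the matrix-$F$ prior, or a DSIW prior with $c_\nu=1$ whose $\delta_i$ are i.i.d. gamma or uniformly bounded. Under Assumptions 1 and 2, $m\le Cq$ a posteriori, and the posterior contracts at rate $\epsilon_n$.

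The gamma case contains TN-DSIW. These priors are safe because they never shrink appreciably. One can also have both safety and shrinkage, by enlarging the target.

Draw $(\nu,T_0)$ from a proper DSIW prior. Independently, draw $r$ with $P(r=k)=2^{-k-1}$ for $k\ge0$, uniform unit vectors $v_k$, and standard normal variables $\xi_k$. Put
$$T_k=T_{k-1}+(e^{\xi_k}-1)\,T_{k-1}^{1/2}v_kv_k^TT_{k-1}^{1/2},\qquad T=T_r,\qquad \Sigma\mid\nu,T\sim IW(m,mT).\tag{6.1}$$
The target is a diagonal matrix plus a matrix of rank at most $r$.

**Theorem 6.2 (A low-rank DSIW prior).** Consider the prior (6.1) under Assumptions 1 and 2, with $\log n=o(q)$.

(i) For every sequence of hyperpriors, the posterior contracts at rate $\epsilon_n$.

(ii) In the i.i.d. Gaussian setting, suppose that $T_0$ satisfies Assumption 3 and that (5.1) holds. Suppose there are $D,\Sigma_1\in\mathcal C(k_\sigma)$, with $D$ diagonal, such that
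$$\operatorname{rank}(\Sigma_1-D)=o(q/\log n),\qquad\|\Sigma_0-\Sigma_1\|_F=o(q/\sqrt n).$$
Then for every $\omega>0$, $\|\Sigma-\Sigma_0\|_F\le\omega q/\sqrt n$ a posteriori.

A polynomial hyperprior satisfies (5.1) here, so it gives both conclusions. By Theorem 5.2, no fixed hyperprior does this for a DSIW prior satisfying Assumption 3.

## 7. Proofs of the theorems from Sections 4, 5 and 6

We begin with five lemmas.

**Lemma 7.1.** Let $kW\sim W_q(k,I)$ for real $k\ge q$, and let $q\to\infty$. The following hold uniformly in $k$.

(i) With probability tending to one, $\|W-I\|\le C\sqrt{q/k}$, and also $\|W^{-1}\|\le C$ if $k\ge2q$.

(ii) For each $\kappa>0$ there is $c>0$ such that, uniformly over nonrandom $A$ and $M\succeq\kappa I$,
$$P\big(\|M^{1/2}W^{-1}M^{1/2}-A\|_F\le cq/\sqrt k\big)\to0 .$$

*Proof.* For integer $k$, the singular values of a $k\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [3]. The Bartlett factors for $k$ and $\lfloor k\rfloor$ can be coupled to differ only on the diagonal, by $O_P(\sqrt{\log q})$. Hence the square roots of the eigenvalues of $kW$ lie within $1.2\sqrt q$ of $\sqrt k$ with probability tending to one. This gives (i).

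Let $W'$ be an independent copy of $W$. For $i\ne j$, the variables $(W_{ij}-W'_{ij})^2$ have mean $2/k$ and variance $O(k^{-2})$, and they are independent for disjoint index pairs. Chebyshev's inequality gives $\|W-W'\|_F^2\ge q^2/k$ with probability tending to one. By (i), with probability tending to one,
$$\|M^{1/2}(W^{-1}-W'^{-1})M^{1/2}\|_F\ge\frac{\kappa\|W-W'\|_F}{\|W\|\,\|W'\|}>2cq/\sqrt k$$
for a small $c$. So the square of the probability in (ii) tends to zero. ∎

In particular, when $q\le n$, Lemma 3.1 gives a posteriori
$$\|\Sigma-M\|\le C\|M\|\sqrt{q/(m+n)}.\tag{7.1}$$

**Lemma 7.2.** For $m\ge q$,
$$-\frac{q^2}2\le G(m)-\frac{q(q+1)}4\log w\le0 .$$

*Proof.* The digamma function satisfies $0\le\log x-1/(2x)-\psi(x)\le1/(12x^2)$. Therefore
$$-2g'(x)-\frac{q(q+1)}{2x}=\sum_{j=0}^{q-1}\left[\Big\{-\log\Big(1-\frac jx\Big)-\frac jx\Big\}+\Big\{\frac1{x-j}-\frac1x\Big\}+e_j(x)\right],$$
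with $0\le e_j(x)\le1/\{3(x-j)^2\}$. The three terms are nonnegative, and their integrals over $[q,\infty)$ are at most $j$, $j$ and $1/3$. These bounds sum to at most $q^2$. Now integrate the identity over $[m,m+n]$. ∎

The next two lemmas concern a DSIW prior and a fixed data set. Assume that $2\le q\le n$, $S\in\mathcal C(\kappa)$ and $f_{\nu,i}\le L$. Put
$$N=nw\ge q/2,\qquad \hat\rho=\|\operatorname{off}(S)\|_F,\qquad R=1+\log(1/\kappa),\qquad\phi(z)=\min(z^2,|z|).$$
Let $\ell(\nu)\ge0$ be such that every $f_{\nu,i}\ge e^{-\ell(\nu)}$ on $[-R,R]$. Under Assumption 3 we may take $\ell(\nu)=L_R(1+q/\nu)\le Cq$.

**Lemma 7.3 (Likelihood of the degrees of freedom).** The posterior of $\nu$ is proportional to $\mathcal L(\nu)H(d\nu)$, where for all $\nu\ge1$,
$$w^d\exp\{-CN\hat\rho^2-Cq^2-q\ell(\nu)\}\le\mathcal L(\nu)\le w^d\exp\{-cN\hat\rho^2+Cq\}.$$

*Proof.* Put $x_i=\log t_i$ and $y_i=x_i-\log S_{ii}$, and define
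$$\mathcal L(\nu)=n^{q/2}e^{G(m)}\int e^{-J/2}\prod_if_{\nu,i}(x_i)\,dx .$$
Let $e^{-z_1},\dots,e^{-z_q}$ be the eigenvalues of $A=T^{-1/2}ST^{-1/2}$. Then $J=\sum_kj(z_k)$, where
$$j(z)=(m+n)\log(we^z+1-w)-mz .$$
We have $j(0)=j'(0)=0$ and $Ne^{-|z|}\le j''(z)\le Ne^{|z|}$. Hence
$$N\phi(z)/3\le j(z)\le Nz^2e^{|z|}/2.\tag{7.2}$$

We claim that for every positive diagonal $T$,
$$\sum_k\phi(z_k)\ge c\Big\{\hat\rho^2+\sum_i\phi(y_i)\Big\}.\tag{7.3}$$
Let $F=\{i:|x_i|>2R\}$. Since $\kappa T^{-1}\preceq A\preceq\kappa^{-1}T^{-1}$, the ordered $z_k$ and the ordered $x_i$ differ by at most $R$. Thus
$$\sum_k\phi(z_k)\ge\tfrac12\sum_{i\in F}|x_i| .$$
Up to a constant, the right side dominates $\sum_{i\in F}\phi(y_i)$. It also dominates the sum of $S_{ij}^2$ over pairs with $i\in F$ or $j\in F$, because each row of $S$ has squared norm at most $\kappa^{-2}$.

Let $A'$ be the principal submatrix of $A$ indexed by $F^c$. It belongs to $\mathcal C(\kappa e^{-2R})$. Use Cauchy interlacing to match its eigenvalues above one with the largest eigenvalues of $A$, and those below one with the smallest. This gives
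$$\sum_k\phi(z_k)\ge\sum_k\phi(\log\lambda_k(A'))\ge c\|A'-I\|_F^2\ge c\sum_{i\ne j;\ i,j\notin F}S_{ij}^2+c\sum_{i\notin F}y_i^2 .$$
Adding the two bounds proves (7.3).

Since $N\ge1$, we have $\int e^{-cN\phi(y)}dy\le CN^{-1/2}$. So the integral defining $\mathcal L$ is at most $C^qN^{-q/2}e^{-cN\hat\rho^2}$.

For a lower bound, restrict the integral to $\max_i|y_i|\le N^{-1/2}$. There $|x_i|\le R$, and (7.2) gives $J\le CN\|A-I\|_F^2\le C(N\hat\rho^2+q)$. So the integral is at least $N^{-q/2}e^{-CN\hat\rho^2-Cq-q\ell(\nu)}$.

To finish, apply Lemma 7.2 and note that $n^{q/2}N^{-q/2}w^{q(q+1)/4}=w^d$. ∎

**Lemma 7.4 (The target).** Let $s_i=S_{ii}-(1-w)S_{i,-i}(M_{-i,-i})^{-1}S_{-i,i}$. For $a>0$,
$$\Pi(|\log(t_i/s_i)|>a\mid\nu,Y)\le C\exp\{\ell(\nu)-N\phi(a)/12\}.\tag{7.4}$$
If $\ell(\nu)\le C_0q$, then with conditional probability at least $1-Cqe^{-q}$,
$$T,M\in\mathcal C(\kappa_1),\qquad\|T-S\|\le C\|\operatorname{off}(S)\|+C\sqrt{q/N},\tag{7.5}$$
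where $\kappa_1>0$ is a constant.

*Proof.* The quantity $s_i$ does not depend on $t_i$. From $M\succeq(1-w)S$ we get
$$\kappa\le1/(S^{-1})_{ii}\le s_i\le S_{ii},\qquad S_{ii}-s_i\le C\|\operatorname{off}(S)\| .$$
The Schur complement formula gives $|M|=|M_{-i,-i}|\{wt_i+(1-w)s_i\}$. So, given $\nu$ and the other entries of $T$, the variable $z=\log(t_i/s_i)$ has density proportional to $e^{-j(z)/2}f_{\nu,i}(z+\log s_i)$.

By (7.2), the integral of this function over $|z|\le N^{-1/2}$ is at least $cN^{-1/2}e^{-\ell(\nu)}$. Its integral over $|z|>a$ is at most $CN^{-1/2}e^{-N\phi(a)/12}$. This proves (7.4).

Now take $a=K\sqrt{q/N}\le K\sqrt2$ with $K$ a large constant. Then $N\phi(a)\ge Kq/\sqrt2$, and a union bound gives (7.5). ∎

The last lemma uses the prior-mass and testing method [7], with the test statistic of Ledoit and Wolf [12]. The point is to obtain a type II error $e^{-cq^2}$ at an arbitrarily small multiple of the Frobenius rate $q/\sqrt n$.

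**Lemma 7.5.** Consider the i.i.d. Gaussian setting with $\Sigma_0\in\mathcal C(k_\sigma)$, $q\le n$ and $q\to\infty$. Let $\Pi$ be any prior with a proper posterior. Suppose there are parameter sets $\mathcal G$ and $\mathcal K$ such that:

- $\Pi(\mathcal G)\le e^{o(q^2)}$, $\mathcal G$ holds a posteriori, and $\|\Sigma\|\le C$ on $\mathcal G$;
- $e^{-o(q^2)}\le\Pi(\mathcal K)<\infty$, and uniformly on $\mathcal K$, $\Sigma\in\mathcal C(c)$ and $\|\Sigma-\Sigma_0\|_F=o(q/\sqrt n)$.

Then for every $\omega>0$, $\|\Sigma-\Sigma_0\|_F\le\omega q/\sqrt n$ a posteriori.

*Proof.* After whitening we may assume $\Sigma_0=I$. Constants may depend on $\omega$. Put
$$\Phi(S)=\|S-I\|_F^2-(\operatorname{tr}S)^2/n,\qquad\mathcal A=\{\|S\|\le9,\ \Phi(S)\le\omega^2q^2/(2n)\}.$$
Under $\mathbb P_0$, $\|S-I\|_F^2$ has mean $q(q+1)/n$ and variance $O(q^3/n^2)$, by independence for disjoint index pairs. Also $\operatorname{tr}S/q\to1$ in probability. Hence $\mathbb P_0(\mathcal A)\to1$.

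Now let $\|\Sigma\|\le C$ and $\|\Sigma-I\|_F>\omega q/\sqrt n$. The Wishart moment formulas give
$$E_\Sigma\Phi(S)=\|\Sigma-I\|_F^2+(n^{-1}-2n^{-2})\operatorname{tr}\Sigma^2\ge\omega^2q^2/n.\tag{7.6}$$
Write $S=S(Z)=\Sigma^{1/2}Z^TZ\Sigma^{1/2}/n$, with $Z$ a standard Gaussian $n\times q$ matrix. Let $\Lambda(Z)$ be the Frobenius distance from $Z$ to the closed set $\{Z':S(Z')\in\mathcal A\}$. Let $S'$ be the value of $S$ at a nearest point. Since $\|S'\|\le9$,
$$\|S-S'\|_F\le\zeta:=Cn^{-1/2}(\|S\|^{1/2}+3)\Lambda(Z).$$
On $\mathcal A$ we have $\|S'-I-(\operatorname{tr}S'/n)I\|_F\le Cq/\sqrt n$. Expanding $\Phi$ around $S'$ therefore gives
$$\Phi(S)\le\omega^2q^2/(2n)+C\zeta q/\sqrt n+\zeta^2 .$$
Together with (7.6), this forces $(E\zeta^2)^{1/2}\ge cq/\sqrt n$.

On the other hand, $\Lambda$ is 1-Lipschitz and $E\|S\|^2\le C$. Gaussian concentration [11] and the Cauchy–Schwarz inequality give $(E\zeta^2)^{1/2}\le C(E\Lambda+1)/\sqrt n$. Hence $E\Lambda\ge cq$ for large $q$. Gaussian concentration now yields
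$$P_\Sigma(\mathcal A)=P(\Lambda=0)\le e^{-(E\Lambda)^2/2}\le e^{-c_0q^2}.$$

Let $p_\Sigma$ denote the density of the sample. By Fubini's theorem,
$$E_{\mathbb P_0}\Big[1_{\mathcal A}\int_{\mathcal G\cap\{\|\Sigma-I\|_F>\omega q/\sqrt n\}}\frac{p_\Sigma}{p_I}\,d\Pi\Big]\le e^{-c_0q^2+o(q^2)}.$$
On $\mathcal K$, the Kullback–Leibler divergence is at most $Cn\|\Sigma-I\|_F^2=o(q^2)$, so $E_{\mathbb P_0}|\log(p_\Sigma/p_I)|=o(q^2)$ uniformly. Jensen's and Markov's inequalities give $\int p_\Sigma/p_I\,d\Pi\ge e^{-c_0q^2/2}$ with probability tending to one. Dividing the two bounds completes the proof. ∎

### 7.1. Proof of Theorem 4.1

Work on the event in Assumption 2. For large $n$ it implies $S\in\mathcal C(k_\sigma/2)$ and $|\hat\rho-\rho|\le K_0q/\sqrt n$. Put $a=n\rho^2$. Lemma 7.3 becomes
$$w^de^{-C_1aw-Cq^2}\le\mathcal L(\nu)\le w^de^{-c_1aw+Cq^2}.\tag{7.7}$$

Let $\mu$ be the probability measure proportional to $w^{(1+\eta)d}e^{-c_1aw/2}H$, and let $\tau$ be a median of $w$ under $\mu$. The posterior has $\mu$-density proportional to $h=\mathcal Lw^{-(1+\eta)d}e^{c_1aw/2}$. By (7.7),
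$$h\ge\tau^{-\eta d}e^{-C_1a\tau-Cq^2}\ \text{ if }w\le\tau,\qquad h\le(K\tau)^{-\eta d}e^{-c_1aK\tau/2+Cq^2}\ \text{ if }w>K\tau .$$
For $K\ge2C_1/c_1$, it follows that $\Pi(w>K\tau\mid Y)\le2K^{-\eta d}e^{2Cq^2}$. Since $d\ge q^2/8$, this tends to zero for a large constant $K$.

For the lower bound, take $\mu$ proportional to $w^{(1-\eta)d}e^{-2C_1aw}H$, with median $\tau$. The corresponding density $h$ satisfies
$$h\ge\tau^{\eta d}e^{C_1a\tau-Cq^2}\ \text{ if }w\ge\tau,\qquad h\le(\tau/K)^{\eta d}e^{2C_1a\tau/K+Cq^2}\ \text{ if }w<\tau/K .$$
For $K\ge2$, this gives $\Pi(w<\tau/K\mid Y)\le2K^{-\eta d}e^{2Cq^2}$. This proves (4.1).

Next write
$$\Sigma-\Sigma_0=(\Sigma-M)+w(T-S)+(S-\Sigma_0).$$
By (7.1), (7.5) and Assumption 2, the first and third terms have norm at most $C\epsilon_n$ a posteriori. Since $T$ is diagonal,
$$\|T-S\|\ge\|\operatorname{off}(S)\|/2\ge\theta/2-K_0\epsilon_n .$$
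In the other direction, (7.5) and $w\sqrt{q/N}\le\epsilon_n$ give $w\|T-S\|\le C\theta w+C\epsilon_n$. This proves (4.2). ∎

### 7.2. Proof of Corollary 4.2

Put $s=\min\{n,m_*,\max(q,q^2/\rho^2)\}$ and $v=nw/s$. Since $\rho^2\le Cq$, we have $s/n\asymp\min\{u,q^2/(n\rho^2)\}$ and $s\rho^2\le Cq^2$. On $\{s\le m\le2s\}$ we have $1/2\le v\le2$. Regularity and (7.7) therefore give $\int\mathcal L\,dH\ge(s/n)^de^{-Cq^2}$. So the posterior density of $\nu$ with respect to $H$ is at most
$$v^d\exp(-c_1s\rho^2v+Cq^2).$$

For a large constant $K$, the event $\{v<1/K\}$ is thus negligible. So is $\{v>K\}$, by one of three cases:

- If $s=n$, then $v\le1$.
- If $s=m_*$, then $v\le m/m_*$, and so $\int_{v>K}v^d\,dH\le K^{d-q^2}C^{q^2}$.
- Otherwise $s\rho^2\ge q^2$, and the density is at most $e^{-q^2}$ on $\{v>K\}$.

Together with (4.2), this proves (i).

Let $b_n=\min\{u,q\sqrt{u/n}\}$. Since $\theta\le\min(C,\rho)$, we have $\theta\min\{u,q^2/(n\rho^2)\}\le Cb_n$. This is the upper bound in (ii).

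For the lower bound, fix a large $K$. When $b_n\ge K\epsilon_n$, take $\theta_n=\min\{1/2,\,q/\sqrt{nu}\}$. Then $\theta_nw\asymp b_n$ by (i), and (4.2) applies. When $b_n<K\epsilon_n$, take $\theta_n=1/2$. Then $w\le Cb_n\to0$, so $m\le n$ a posteriori. Lemma 7.1(ii) and (7.5) give $\|\Sigma-\Sigma_0\|\ge\|\Sigma-\Sigma_0\|_F/\sqrt q\ge c\epsilon_n$. ∎

### 7.3. Proof of Theorem 5.1

Because $\limsup q/n<1$, there is $\kappa>0$ such that $S\in\mathcal C(\kappa)$ with probability tending to one. By (7.1) and (7.5), the set $\mathcal G=\{T\in\mathcal C(\kappa_1),\ \|\Sigma\|\le C\}$ holds a posteriori. Its prior mass is at most $C^q$.

Let $\mathcal K$ be the set on which
$$\nu\ge K_nn,\qquad\max_i|\log(t_i/\Sigma_{0,ii})|\le1/n,\qquad\|T^{1/2}\Sigma^{-1}T^{1/2}-I\|\le C\sqrt{q/m}.$$
Assumption 3, Lemma 7.1 and (5.1) give $\Pi(\mathcal K)\ge\frac12(c/n)^qe^{-o(q^2)}=e^{-o(q^2)}$. On $\mathcal K$, the matrix $\Sigma$ is well conditioned and
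$$\|\Sigma-\Sigma_0\|_F\le Cq/\sqrt{K_nn}+C\sqrt q/n+\rho=o(q/\sqrt n).$$
Lemma 7.5 gives the Frobenius assertion.

Fix $K\ge2$. By Lemma 7.1(ii), the event $\{m\le Kn,\ \|\Sigma-\Sigma_0\|_F\le cq/\sqrt{(K+1)n}\}$ has vanishing posterior probability. Hence $m>Kn$ a posteriori.

For such $m$ we have $1-w\le1/K$, $N\ge n/2$ and $\ell(\nu)\le C$. So (7.4) gives $\max_i|\log(t_i/s_i)|\le n^{-1/4}$ a posteriori. Since $M\succeq\kappa_1I$, the definition of $s_i$ gives $|S_{ii}-s_i|\le C/K$. Chi-square concentration gives $\max_i|S_{ii}-\Sigma_{0,ii}|\to0$ in probability. Finally, $\|M-T\|\le C/K$, and $\|\Sigma-M\|\le C/\sqrt K$ by (7.1).

Therefore $\|\Sigma-\operatorname{diag}(\Sigma_0)\|\le C/\sqrt K$ a posteriori, where $C$ does not depend on $K$. Since $K$ is arbitrary, the proof is complete. ∎

### 7.4. Proof of Theorem 5.2

*Suppose that (a) holds.* In the settings of (b) and (d), $S\in\mathcal C(\kappa)$ with probability tending to one, and then $\hat\rho^2\le Cq$. For large $q$, the set $\{m\le2q\}$ has $H$-probability at least $1/2$. On this set, Lemma 7.3 gives $\mathcal L\ge\{q/(2n)\}^de^{-Cq^2}$. For $\nu>q$, it gives $\mathcal L\le(2\nu/n)^de^{Cq}$.

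Since $(4\nu/q)^d\le e^{q\nu}$, for $K\ge\max(1,2/b)$ we obtain
$$\Pi(\nu>Kq\mid Y)\le e^{Cq^2}\int_{\nu>Kq}e^{q\nu}\,dH\le e^{Cq^2-bK^2q^2/2}\int e^{b\nu^2}dH .$$
Thus $m\le Cq$ a posteriori. Now (4.2) gives (b), and (b) implies (c). Lemma 7.1(ii) and (7.5) give $\|\Sigma-\Sigma_0\|_F\ge cq/\sqrt n$ a posteriori in both settings. This proves the Frobenius assertion and, on dividing by $\sqrt q$, statement (d).

*Suppose that (a) fails.* There are $\tau_k\to\infty$ and $\eta_k\to0$ such that $H(\nu\ge\tau_k)\ge\exp(-\eta_k\tau_k^2)$. By increasing $\eta_k$, we may assume $\eta_k\ge\tau_k^{-1/2}$. Consider the sample sizes $n_k=\lfloor\eta_k^{1/8}\tau_k\rfloor$, passing to a subsequence so that they increase. Note that $\tau_k/n_k\to\infty$.

First take $q=\lfloor\eta_k^{1/4}\tau_k\rfloor$ and $\Sigma_0=\Sigma^{(1/2)}$. Then $q=o(n_k)$, $q^2/n_k\to\infty$ and $\eta_k\tau_k^2=o(q^2)$. By Theorem 5.1, the posterior concentrates at $I$ along $(n_k)$. Taking $q=\lceil\sqrt n\rceil$ for all other $n$ gives a counterexample to (c).

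Next take $q=\lfloor\gamma n_k\rfloor$ and $\Sigma_0=I$. Theorem 5.1 applies again, so (d) fails.

*The LN-DSIW prior.* Here $f_{\nu,i}\le L$ and $\ell(\nu)\le C\log^2m$. The proof that (a) implies (b) needs $\ell(\nu)\le Cq$ only for $\nu=O(q)$, so it is unchanged.

If (a) fails, then along a sequence of powers of two $n$ we have $H([n,2n])\ge e^{-\eta_nn^2}$, with $n^{-1/2}\le\eta_n\to0$. Take Gaussian data with $q=\lceil\sqrt{\eta_n}\,n\rceil$ and $\Sigma_0=\Sigma^{(1/2)}$. Then $H([n,2n])\ge e^{-q^2}$, and $n\hat\rho^2\le Cq^2$ with probability tending to one.

Lemma 7.3 gives $\mathcal L\ge e^{-Cq^2}$ on $[n,2n]$ and $\mathcal L\le w^de^{Cq}$ everywhere. So $w\ge c$ a posteriori, and
$$M_{12}=(1-w)S_{12}\le(1-c)/2+o(1).$$
But $\|M-\Sigma\|\le\|\Sigma\|\,\|W-I\|$, so consistency would force $M_{12}\to1/2$. Hence (c) fails. ∎

### 7.5. Proof of Theorem 6.1

Work on the event in Assumption 2. Put $V=\Psi(\Psi+nS)^{-1}$, whose eigenvalues lie in $(0,1)$. Let $E_m$ denote posterior expectation given $m$, and put $\beta=E_m\operatorname{tr}V/q$. We first show that
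$$\beta\le\frac{m+Cq}{m+n+cn}.\tag{7.8}$$
Note that $\operatorname{tr}\Psi\ge cn\operatorname{tr}V$. If the $\delta_i$ are bounded, this gives $\beta\le C/n$, and (7.8) follows.

In the other two cases, the conditional laws given $(\Sigma,m,Y)$ are
$$\delta_i\sim\operatorname{Gamma}\big(a+\tfrac m2,\ b+\tfrac12(\Sigma^{-1})_{ii}\big),\qquad\Psi\sim W_q\big(m+\nu^*,(\Sigma^{-1}+\Psi_0^{-1})^{-1}\big),\tag{7.9}$$
where $a$ and $b$ are the prior shape and rate. Their means give, in either case,
$$E_m\operatorname{tr}(\Psi\Sigma^{-1})+cE_m\operatorname{tr}\Psi\le q(m+Cq).$$
Conditioning instead on $\Psi$ gives $E_m\operatorname{tr}(\Psi\Sigma^{-1})=(m+n)q\beta$. This proves (7.8).

Let $\mathcal L(m)$ be the integral of (3.1) against the prior of $\Psi$, which does not depend on $m$. We may differentiate under the integral, since $|V|^{m/2}\log|V|$ and $|\Psi+nS|^{-n/2}$ are bounded. Jensen's inequality gives $E_m\log|V|\le q\log\beta$. Hence, by (7.8),
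$$(\log\mathcal L)'(m)=G'(m)+\frac q2\log\frac{m+n}m+\frac12E_m\log|V|\le G'(m)+\frac{Cq^2}m-\frac{cqn}{m+n}.$$
By Lemma 7.2, for $m\ge m_0\ge q$,
$$\log\frac{\mathcal L(m)}{\mathcal L(m_0)}\le\frac{q^2}2+\int_{m_0}^m\Big(\frac{Cq^2}x-\frac{cqn}{x+n}\Big)dx .$$
Since $q=o(n)$, there is $K_1\ge2$ such that, for large $n$, the integrand is at most $-cqn/\{2(x+n)\}$ whenever $x\ge K_1q$. For $m_0\le2q$, $m\ge Kq$ and large $n$, the right side is then at most
$$q^2\{1/2+C\log K_1-c(K-K_1)/4\}.$$
This is at most $-q^2$ for a large constant $K$. Because $H(m\le2q)\to1$, we conclude that $m\le Kq$ a posteriori.

Now $\|\Psi\|\le Cq$ a posteriori. This is immediate in the bounded case. In the other cases it follows from (7.9), by a gamma tail bound or by Lemma 7.1. Hence $\|M-S\|\le Cq/n$, and (7.1) completes the proof. ∎

### 7.6. Proof of Theorem 6.2

(i) We show that one more random step greatly increases the average likelihood of a poor target. Bounding a posterior probability by moving a bad set to a set of higher likelihood is a device also used in [9].

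Put $U=m(T^{1/2}M^{-1}T^{1/2}-I)$. Since $mT+nS=(m+n)M$, the matrix $U$ has the same eigenvalues as $n(I-M^{-1}S)$. Define
$$\mathcal B=\{(\nu,T):\|U\|>K\sqrt{nq}\}.$$
Outside $\mathcal B$, the eigenvalues of $M^{-1}S$ lie within $K\epsilon_n$ of one, so $\|M-S\|\le C\epsilon_n$. By (7.1), it suffices to prove $\Pi(\mathcal B\mid Y)\to0$.

Let $T'$ be obtained from $T$ by one step $(v,\xi)$ of (6.1). Put
$$b=w\,v^TT^{1/2}M^{-1}T^{1/2}v\in(0,1),\qquad\chi=v^TUv=(m+n)b-m .$$
For $|\xi|\le1$,
$$\log(1-b+be^\xi)=\xi+\log\{1+(1-b)(e^{-\xi}-1)\}\le b\xi+(1-b)\xi^2 .$$
The matrix determinant lemma therefore gives
$$J(m,T')-J(m,T)=(m+n)\log(1-b+be^\xi)-m\xi\le\chi\xi+(n-\chi)\xi^2.\tag{7.10}$$

Suppose $(\nu,T)\in\mathcal B$. With probability at least $9^{-q}$, the vector $v$ lies within $1/4$ of a unit eigenvector of $U$ whose eigenvalue has largest modulus. In that case $|\chi|\ge\|U\|/2$. Given such a $v$, with probability at least $\epsilon_n/3\ge e^{-q}$, the variable $\xi$ has sign opposite to $\chi$ and satisfies $\epsilon_n\le|\xi|\le2\epsilon_n$. The right side of (7.10) is then at most $-Kq/4+4q$. Consequently
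$$E_{v,\xi}\,e^{-J(m,T')/2}\ge e^{(K/8-6)q}\,e^{-J(m,T)/2}\qquad\text{on }\mathcal B .$$

Let $\mathcal Z=\sum_{k\ge0}2^{-k-1}E\,e^{G(m)-J(m,T_k)/2}\in(0,1]$ be the normalizing constant, with expectations taken under the prior. Drop the term $k=0$ and apply the last display to the final step of each remaining term. This gives
$$\mathcal Z\ge\tfrac12e^{(K/8-6)q}\,\mathcal Z\,\Pi(\mathcal B\mid Y).$$
With $K=56$, we obtain $\Pi(\mathcal B\mid Y)\le2e^{-q}$.

(ii) We apply Lemma 7.5. By (i), we may take $\mathcal G=\{\|\Sigma\|\le C\}$.

Let $k=\operatorname{rank}(\Sigma_1-D)$. The spectral decomposition of $D^{-1/2}\Sigma_1D^{-1/2}$ gives $\Sigma_1=D+A_1+\dots+A_k$, where each $A_j$ has rank one and every partial sum lies in $\mathcal C(k_\sigma^3)$. Given $\nu\ge K_nn$, Assumption 3 shows that $\|T_0-D\|\le n^{-2}$ with probability at least $n^{-Cq}$.

Suppose that $T_{j-1}$ lies within $1/n$ of $D+A_1+\dots+A_{j-1}$. Then
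$$T_{j-1}^{-1/2}A_jT_{j-1}^{-1/2}=(e^{\xi_*}-1)v_*v_*^T$$
for a unit vector $v_*$ and some $|\xi_*|\le C$. If $(v_j,\xi_j)$ lies within $cn^{-2}$ of $(v_*,\xi_*)$, then $\|T_j-T_{j-1}-A_j\|\le n^{-2}$. This event has conditional probability at least $n^{-Cq}$.

The errors add up to at most $(k+1)n^{-2}\le1/n$, so the construction can be iterated. The event $\{\nu\ge K_nn,\ \|T-\Sigma_1\|\le1/n\}$ thus has prior probability at least
$$2^{-k-1}n^{-Cq(k+1)}H(\nu\ge K_nn)=e^{-o(q^2)}.$$
Its intersection with $\{\|T^{1/2}\Sigma^{-1}T^{1/2}-I\|\le C\sqrt{q/m}\}$ serves as $\mathcal K$, exactly as in Section 7.3. ∎

## 8. Discussion

A hyperprior on $\nu$ with unbounded support is harmless for the TN-DSIW, U-DSIW and matrix-$F$ priors. For the IG-DSIW and LN-DSIW priors, and for the flat log-scale prior of [1, 2], it preserves consistency throughout $q=o(n)$ exactly when it is sub-Gaussian. The usual advice to give a hyperparameter a vague, heavy-tailed prior therefore reduces the admissible dimension from $o(n)$ to $o(\sqrt n)$. Theorem 6.2 shows that the loss disappears once the target can absorb individual directions.

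Some questions remain. We assumed $\nu\ge1$, so our results concern the upper tail of $H$ and do not address mass near zero. Theorem 5.1 is proved for Gaussian data with $\limsup q/n<1$, since our control of the target uses a well-conditioned $S$. We have also not studied posterior computation for the prior (6.1).
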